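# The Asymptotic Cost of a Fixed Knot Order in the Adaptive Approximation of Smooth Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function with known end values and finite end slopes is to be enclosed between chords and tangents using $n$ oracle calls. Guérin, Marcotte and Savard showed that knots placed from left to right achieve the least enclosed area in the worst case. We determine what such a restriction costs on easier functions. For deterministic algorithms that visit their knots in one of $K$ prescribed orders, we characterize the area bounds attainable as $n\to\infty$ on functions with Lipschitz second derivative. The bounds depend on the normalized affine length $\lambda\in(0,1]$, which the algorithm does not know. In this setting no fixed order is better than left to right. A worst-case optimal algorithm can guarantee $\lambda^3$ times the worst-case area if its order is free, but no less than $\lambda$ times that area if its order is fixed. For the algorithm of Guérin, Marcotte and Savard the factor is $1$. A new left-to-right algorithm has factor $O(\lambda)$ for fixed end slopes, and with one extra call it keeps the optimal guarantee, including for nonsmooth functions.

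**Key words.** Approximation. Adaptive algorithm. Lower bound. Affine length.

## 1. Introduction

Each evaluation of the value function of a parametric convex program requires solving an optimization problem, so evaluations should be placed with care. Guérin, Marcotte and Savard [4] model this situation by an oracle that returns the value and a supergradient of a concave function $f$. After $n$ calls, $f$ is enclosed between its chords and its tangents, and the aim is to make the enclosed area small. Their algorithm DYN guarantees the area $A/(n+1)^2$, where $A$ is the initial area, and this guarantee is optimal.

DYN places its knots from left to right. This restriction is defended in [4] on the ground that no order has a better worst case, since by results of Sonnevend [11] and Novak [7] adaption does not improve the worst case at all. The purpose of an adaptive method, however, is to profit from functions that are not the worst, and on this point the evidence in [4] is numerical. We ask how much can be gained on such functions when the order is fixed.

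There is a classical measure of how easy a smooth function is. It is the affine length $\int|f''|^{1/3}$, which is largest for a parabola (Blaschke [1]) and governs best approximation in area (McClure and Vitale [6]). Normalize it to a number $\lambda\le1$. The best $n$ knots then leave about $\lambda^3$ times the worst-case area.

Adaptive methods that approach the best knots by equalizing local errors are well known; see Plaskota [8] for quadrature. Sandwich algorithms (Rote [9]) and sequentially optimal algorithms (Sukharev [12]) may return to any part of the interval. Later work treats the worst case in other norms [5], function-dependent bounds under noise [10], and recovery rates in several variables [2]. We know of no earlier lower bound that measures the effect of the order of the calls.

For deterministic algorithms on smooth functions, and asymptotically in $n$, we obtain the following.

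- We characterize the performance attainable with any $K$ prescribed orders. For $K=1$, left to right is optimal among all $n!$ orders. No finite $K$ stays within a constant factor of $\lambda^3$.
- An algorithm with a fixed order and the optimal worst case cannot do better than the factor $\lambda$.
- DYN attains its worst-case bound on every strictly concave $C^2$ function with the given end slopes. Another left-to-right rule reaches the factor $\lambda$ up to a constant depending on these slopes, and needs only one extra call to match the guarantee of DYN.

## 2. Problem definition

Fix real numbers $a>1>b$. Let $F$ be the set of continuous concave functions on $[0,1]$ with $f(0)=0$ and $f(1)=1$ that have supergradients $a$ at $0$ and $b$ at $1$. We write $f'(x)$ for the supergradient returned by the oracle, with $f'(0)=a$ and $f'(1)=b$.

For $u<v$, let $T(u,v)$ be the area of the triangle bounded by the chord over $[u,v]$ and the tangents at $u$ and $v$. The initial triangle has area and apex abscissa

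$$A=\frac{(a-1)(1-b)}{2(a-b)},\qquad p=\frac{1-b}{a-b}.$$

An *algorithm* $\alpha$ consists of one deterministic rule for each $n$. The rule selects $n$ distinct knots in $(0,1)$, each as a function of the earlier answers. The knots cut $[0,1]$ into $N=n+1$ *cells*, and the *gap* $G_N(\alpha,f)$ is the sum of $T$ over the cells. Half the gap is the $L_1$ error that concavity certifies for the mean of the two enclosing functions.

By [4], the least worst-case gap on $F$ is $A/N^2$. DYN attains it by placing a knot at

$$x=(1+2np)/N^2 \tag{1}$$

and repeating this, after rescaling, on the interval to the right.

The *order* of a run is the permutation $\sigma$ for which the $j$th knot queried ends up as the $\sigma(j)$th from the left. An algorithm is *$K$-ordered* if, for each $n$, at most $K$ orders occur as $f$ varies. These orders may depend arbitrarily on $n$, and the choice among them may be adaptive. Left-to-right algorithms and passive algorithms are 1-ordered.

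Let $F^2$ consist of the $C^2$ functions in $F$ whose end derivatives are exactly $a$ and $b$. For $f\in F^2$ put

$$\Lambda(f)=\int_0^1\Big(\frac{-f''(x)}{8A}\Big)^{1/3}dx .$$

As recalled in Section 3.1, $\Lambda(f)\le1$, and every choice of knots leaves a gap of at least $A\Lambda(f)^3/N^2$.

Let $F(\lambda,M)$ be the set of $f\in F^2$ such that $\Lambda(f)\le\lambda$ and $f''$ is $M$-Lipschitz. The *profile* of $\alpha$ is

$$\Phi_\alpha(\lambda)=\sup_{M}\ \limsup_{N\to\infty}\ \sup_{f\in F(\lambda,M)}\frac{G_N(\alpha,f)}{A/N^2},\qquad 0<\lambda\le1 .$$

The algorithm is told neither $\lambda$ nor $M$. Every worst-case optimal algorithm has $\Phi_\alpha\le1$.

For a probability density $w$ on $[0,1]$, write

$$\Psi_w(\lambda)=\int_0^\lambda w(s)^{-2}\,ds\in(0,\infty].$$

We can now state the main result.

**Theorem 1.** *Let $K\ge1$.*

*(a) For every $K$-ordered algorithm $\alpha$ there are nonincreasing probability densities $w_1,\dots,w_K$ on $[0,1]$ such that*

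$$\Phi_\alpha(\lambda)\ge\min_k\Psi_{w_k}(\lambda)\qquad\text{for all }\lambda\in(0,1].$$

*(b) For any probability densities $w_1,\dots,w_K$ on $[0,1]$ there is a $K$-ordered algorithm with $\Phi_\alpha\le\min_k\Psi_{w_k}$. For $K=1$ it can be taken to work from left to right.*

In particular, the profile of any algorithm with a fixed order is matched or improved, at all $\lambda$ simultaneously, by a left-to-right algorithm. The theorem also yields exact constants.

**Corollary 1.**

*(i) If $\alpha$ is 1-ordered and $\Phi_\alpha(1)\le1$, then $\Phi_\alpha(\lambda)\ge\lambda$ for all $\lambda$. Some left-to-right algorithm has profile exactly $\lambda$.*

*(ii) Let $\beta\ge1$. A 1-ordered algorithm with $\Phi_\alpha(\lambda)\le C\lambda^\beta$ for all $\lambda$ exists if and only if $\beta<3$ and $C\ge 4/(\beta(3-\beta)^2)$.*

*(iii) For $0<\lambda_0<1$,*

$$\min_{\alpha\ K\text{-ordered}}\ \sup_{\lambda_0\le\lambda\le1}\frac{\Phi_\alpha(\lambda)}{\lambda^3}=\Big(1+\frac{\ln(1/\lambda_0)}{\sqrt3\,K}\Big)^2. \tag{2}$$

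The logarithm in (2) is analogous to the one in one-way trading [3], where a fixed budget is also spread over an unknown range of scales. Here the algorithm may look anywhere in the interval before it spends most of its calls. The lower bound holds because each look commits it: the rank of a knot fixes how many knots will lie on either side.

## 3. Proof of the theorem

We first introduce a coordinate adapted to the hardest function. We then prove (a), (b) and the corollary.

### 3.1. Triangles and the parabola

The inequality in part (ii) below is the classical extremal property of the parabola [1].

**Lemma 1.** *Let $0\le u<v\le1$ and $h=v-u$.*

*(i) If $f\in F$ and $H$ is affine and positive on $[u,v]$, then*

$$8T(u,v)\le\big[H'f-Hf'\big]_u^v\,\Big(\int_u^vH^{-1/2}\Big)^2 .$$

*(ii) If $f\in F^2$, then for some $\xi\in[u,v]$,*

$$\Big(\int_u^v|f''|^{1/3}\Big)^3\le 8T(u,v)=h^3|f''(\xi)|.$$

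*Proof.* Put $P=f(v)-f(u)-hf'(v)\ge0$ and $Q=f(u)+hf'(u)-f(v)\ge0$. Then $8T=4hPQ/(P+Q)$, read as $0$ if $P=Q=0$. Moreover,

$$\big[H'f-Hf'\big]_u^v=\frac{H(u)Q+H(v)P}{h},\qquad \int_u^vH^{-1/2}=\frac{2h}{\sqrt{H(u)}+\sqrt{H(v)}} .$$

So (i) is the Cauchy–Schwarz inequality. If $P,Q>0$, equality holds when $H(u):H(v)=P^2:Q^2$.

In (ii) we have $P=\int_u^v(x-u)|f''|$ and $Q=\int_u^v(v-x)|f''|$, and we may assume that both are positive. The bracket equals $\int_u^v H|f''|$. Hölder's inequality, with the $H$ that gives equality in (i), proves the first claim. Since $T$ increases with $P$ and $Q$, the number $8T$ lies between $h^3\min|f''|$ and $h^3\max|f''|$. This proves the second claim. ∎

Let $f^*\in F^2$ be the function whose graph is the parabolic arc

$$X(t)=2pt+(1-2p)t^2,\qquad Y(t)=2apt+(1-2ap)t^2,\qquad 0\le t\le1 .$$

Direct calculation gives $X'\ge2\min(p,1-p)>0$ and $(f^*)''(X(t))=-8A/X'(t)^3$. Also $X'(t)^2=H_*(X(t))$, where $H_*(x)=4p^2+4(1-2p)x$. For $f\in F$ define

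$$c(t)=\frac1{8A}\big[H_*'f-H_*f'\big]_0^{X(t)} .$$

By the formulas in the proof of Lemma 1, $c$ is nondecreasing, with $c(0)=0$ and $c(1)=1$. One oracle call at $X(t)$ reveals $c(t)$.

**From now on, knots, cells and lengths refer to the coordinate $t$ unless stated otherwise.** For an interval $I$, let $c(I)$ be the increment of $c$ on $I$, and put

$$\ell(I)=\big(|I|^2c(I)\big)^{1/3}.$$

Lemma 1(i) with $H=H_*$ shows that, for every $f\in F$,

$$\text{cutting $I$ into $q$ equal cells leaves a gap of at most } A\,\ell(I)^3/q^2\text{ on }I. \tag{3}$$

For $f\in F^2$ put $r=(c')^{1/3}$. Since $c'=(X')^3\,|f''\circ X|/(8A)$, we have $\int_0^1r=\Lambda(f)$, and $r\equiv1$ for $f^*$. Lemma 1(ii) gives $\Lambda(f)\le1$. Together with the convexity of the cube, it also shows that

$$\text{cutting $I$ into any $q$ cells leaves a gap of at least } A\Big(\int_Ir\Big)^3\Big/q^2\text{ on }I. \tag{4}$$

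By the mean value theorem, $\ell(I)/|I|$ is a value of $r$ on $I$. On $F(\lambda,M)$ we have $|f''|\le a-b+M$, so $c'$ is uniformly bounded and Lipschitz. Hence

$$r\le C_M,\qquad|r(s)-r(t)|\le C_M|s-t|^{1/3}, \tag{5}$$

where $C_M$ depends only on $a$, $b$ and $M$.

The next lemma removes almost all affine length from chosen intervals without changing the data at their ends.

**Lemma 2.** *For each $\delta\in(0,1)$ there is an $M$ with the following property. Given intervals of length greater than $\delta$ with disjoint interiors, there is a $C^\infty$ function $f\in F^2$ with $|f'''|\le M$ that equals $f^*$ outside these intervals and near their endpoints, and satisfies $\int r\le\delta$ over their union.*

*Proof.* We work in the coordinate $x$. There are at most $1/\delta$ intervals, each of length at least $2\min(p,1-p)\delta$. Take $\varepsilon$ smaller than a quarter of this length, and put $\kappa=-(f^*)''$.

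On one such interval $[u,v]$, let $\chi$ be a smooth cutoff with values in $[0,1]$. It equals $1$ within $\varepsilon/2$ of the endpoints and $0$ at distance more than $\varepsilon$ from them. Let $\mu\le a-b$ and $\bar x$ be the mass and barycentre of $(1-\chi)\kappa$. Replace $\kappa$ on $[u,v]$ by

$$\chi\kappa+\mu\,\zeta(\cdot-\bar x),$$

where $\zeta$ is a fixed smooth even probability density supported in $(-\varepsilon/2,\varepsilon/2)$.

This preserves nonnegativity, the mass and first moment on $[u,v]$, and the values near $u$ and $v$. Integrating twice gives a concave $f$ that agrees with $f^*$ where required. With cutoffs of a fixed shape, $|f'''|$ is bounded in terms of $a$, $b$ and $\varepsilon$.

Within the given intervals, $f''$ is supported on a set of measure at most $3\varepsilon/\delta$. By Hölder's inequality they contribute at most $(3\varepsilon/\delta)^{2/3}((a-b)/8A)^{1/3}$ to $\Lambda(f)$. This is at most $\delta$ for a suitable $\varepsilon=\varepsilon(a,b,\delta)$. ∎

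### 3.2. The lower bound

**Step 1: each order defines a measure.** For a given $N$, list the orders of $\alpha$ as $\sigma_1,\dots,\sigma_K$, with repetitions if necessary. Call the run of $\alpha$ on $f^*$ the *reference run*, and let $\mathcal P_j$ be the partition of $[0,1]$ made by its first $j$ knots.

Let $j_k$ be the largest $j$ for which these knots are in the same relative order as $\sigma_k(1),\dots,\sigma_k(j)$. Give the $i$th knot the rank $\sigma_k(i)$, and give the endpoints $0$ and $1$ the ranks $0$ and $N$. For $j\le j_k$ and $I\in\mathcal P_j$, let $N_k(I)$ be the difference between the ranks of the endpoints of $I$.

Let $\nu_{k,N}$ be the probability measure that spreads the mass $N_k(I)/N$ uniformly over each $I\in\mathcal P_{j_k}$. Rank differences are additive, so $N_k(I)=N\nu_{k,N}(I)$ for all $I\in\mathcal P_j$ with $j\le j_k$. Consequently:

$(*)$ *If a run on any function has order $\sigma_k$ and shares its first $j$ knots with the reference run, then it cuts each $I\in\mathcal P_j$ into exactly $N\nu_{k,N}(I)$ cells.*

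Restrict $N$ to a subsequence along which each $\nu_{k,N}$ converges weakly to a measure $\nu_k$. Let $v_k$ be the density of the absolutely continuous part of $\nu_k$, and let $v_k^\downarrow$ be its nonincreasing rearrangement. Define

$$w_k=v_k^\downarrow+1-\int_0^1v_k .$$

These are nonincreasing probability densities, and they do not depend on $\lambda$.

**Step 2: a hard function.** Fix $\lambda$ with $\Phi_\alpha(\lambda)<\infty$, and let $0<\delta<\lambda/3$. Call a cell *small* if its length is at most $\delta$, and *large* otherwise.

The total length of the small cells of $\mathcal P_j$ starts at $0$ and grows by at most $2\delta$ per call. Let $j$ be the first index at which it is at least $\lambda-3\delta$, and put $j=n$ if there is none. In both cases the total length at index $j$ is at most $\lambda-\delta$.

Apply Lemma 2 to the large cells of $\mathcal P_j$. This gives $f_N\in F(\lambda,M)$, with $M$ independent of $N$. The functions $f_N$ and $f^*$ give the same answers at the first $j$ reference knots, so the run on $f_N$ begins with these knots.

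Suppose the length $\lambda-3\delta$ is never reached. Then the two runs coincide and end with a large cell, whose triangle has area at least $A\delta^3$ by (4) applied to $f^*$. Since $\Phi_\alpha(\lambda)<\infty$, this happens for only finitely many $N$, which we discard.

Merge adjacent small cells of $\mathcal P_j$ into *blocks* of length at most $\delta$, until no two adjacent blocks can be merged. There are at most $1/\delta$ large cells, and two adjacent blocks have total length greater than $\delta$. So the number of blocks is bounded in terms of $\delta$.

Let $\sigma_k$ be the order of the run on $f_N$. On each block $f_N=f^*$, so $(*)$ and (4) give

$$\frac{G_N(\alpha,f_N)}{A/N^2}\ge\sum_{\text{blocks }B}\frac{|B|^3}{\nu_{k,N}(B)^2}. \tag{6}$$

**Step 3: the limit in $N$.** Pass to a further subsequence on which $k$ and the number of blocks are constant and the endpoints of the blocks converge. If blocks $B_N$ converge to a closed interval $B$, weak convergence gives $\limsup\nu_{k,N}(B_N)\le\nu_k(B)$.

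The nondegenerate limit intervals have disjoint interiors and lengths at most $\delta$. Their union $S_\delta$ has measure at least $\lambda-3\delta$. Let $v_{k,\delta}(t)$ be the supremum of $\nu_k(B)/|B|$ over closed intervals $B\subset[0,1]$ of length at most $\delta$ with $t$ in their interior. Then (6) yields

$$\Phi_\alpha(\lambda)\ge\sum_B\frac{|B|^3}{\nu_k(B)^2}\ge\int_{S_\delta}v_{k,\delta}^{-2}.$$

**Step 4: the limit in $\delta$.** Let $\delta\to0$ along a sequence on which $k$ is constant. By Lebesgue's differentiation theorem for measures, $v_{k,\delta}\to v_k$ almost everywhere. For each $R>0$, bounded convergence and rearrangement give

$$\Phi_\alpha(\lambda)\ge\int_{S_\delta}\min(R,v_k^{-2})-o(1)\ge\int_0^{\lambda-3\delta}\min\big(R,(v_k^\downarrow)^{-2}\big)-o(1).$$

Let $\delta\to0$ and then $R\to\infty$. Since $w_k\ge v_k^\downarrow$, we obtain $\Phi_\alpha(\lambda)\ge\Psi_{w_k}(\lambda)$. This proves (a). ∎

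### 3.3. Matching algorithms

We use a procedure SWEEP$(w,J)$ that creates $J\ge3$ cells from left to right. It spends knots at the rate prescribed by $w$ per unit of affine length, and estimates $r$ from the preceding cell.

Put $\eta=1/\ln J$ and $\tilde w=(w+\eta)/(1+\eta)$. Define $s_i$ by $\int_0^{s_i}\tilde w=i/J$, and let $d_i=s_i-s_{i-1}\le2/(\eta J)$. Starting from $t_0=0$ and $\hat r_1=0$, propose the point

$$t_i=t_{i-1}+\frac{(1+\sqrt\eta)\,d_i}{\hat r_i+\eta}.$$

- If $t_i<1$ and $i<J$, query $t_i$, set $I_i=[t_{i-1},t_i]$ and $\hat r_{i+1}=\ell(I_i)/|I_i|$, and continue.
- Otherwise set $m=i$ and $I_m=[t_{m-1},1]$, place the $J-m$ unused knots inside $I_m$ from left to right, and stop.

Note that additional knots never increase a gap.

**Lemma 3.** *Fix $\lambda\in(0,1]$ and $M$. For all large $J$, uniformly over $f\in F(\lambda,M)$,*

$$s_m\le\lambda,\qquad \ell(I_1)=O(J^{-1}\ln^2J),\qquad \ell(I_i)\le(1+\sqrt\eta)\,d_i\quad(2\le i\le m).$$

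*Proof.* Every proposed step has length at most $4/(\eta^2J)$. With (5), this gives the bound on $\ell(I_1)$.

For $i\ge2$, the number $\hat r_i$ is a value of $r$ on $I_{i-1}$. Since $(\eta^2J)^{-1/3}=o(\eta)$, it follows from (5) that, for large $J$,

$$r\le\hat r_i+\eta\le r+2\eta\qquad\text{on }[t_{i-1},\min(t_i,1)]. \tag{7}$$

The second inequality also holds for $i=1$. If the first $i$ proposed points are less than $1$, integrating it gives

$$(1+\sqrt\eta)s_i\le\int_0^{t_i}(r+2\eta)\le\lambda+2\eta .$$

For large $J$ this implies $s_i<\lambda-2/(\eta J)$, so $i<J$ and $s_{i+1}\le\lambda$. Hence the procedure stops with a proposed point $t_m\ge1$, and $s_m\le\lambda$. The first inequality in (7) now gives the bound on $\ell(I_i)$. ∎

We shall also use Hölder's inequality in the form

$$|I|^3\le\Big(\int_I\tilde w\Big)^2\int_I\tilde w^{-2}\le(1+\eta)^2\Big(\int_I\tilde w\Big)^2\int_Iw^{-2}. \tag{8}$$

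The profile depends only on large $N$, so for small $N$ any left-to-right rule may be used.

**The case $K=1$.** Run SWEEP$(w_1,N)$. By (3), Lemma 3 and (8) on the intervals $[s_{i-1},s_i]$,

$$\frac{G_N}{A/N^2}\le o(1)+(1+\sqrt\eta)^3\sum_{i\le m}N^2d_i^3\le o(1)+(1+o(1))\Psi_{w_1}(\lambda),$$

uniformly on $F(\lambda,M)$.

**The case $K\ge2$.** Let $J=\lfloor\sqrt N\rfloor$ and $\eta=1/\ln J$. For each $k$, fix in advance positive integers $N_{k,1},\dots,N_{k,J}$ with sum $N$ such that

$$N_{k,i}\ge(N-J)\int_{(i-1)/J}^{i/J}\tilde w_k .$$

Run SWEEP$(1,J)$, for which $s_i=i/J$. Let $I_1',\dots,I_J'$ be the resulting cells, including those made by the unused knots. Choose the $k$ that minimizes

$$Z_k=\sum_{i=1}^J\ell(I_i')^3/N_{k,i}^2 .$$

In a second pass from left to right, cut each $I_i'$ into $N_{k,i}$ equal parts. The order of the whole run depends only on $k$, so the algorithm is $K$-ordered. By (3), its gap is at most $A\min_kZ_k$.

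Every $N_{k,i}$ is at least $\eta N/(4J)$, and $\ell^3$ is superadditive. By Lemma 3, the cells contained in $I_1$ or $I_m$ therefore contribute $O(N^{-2}J^{-1}\ln^8J)=o(N^{-2})$ to $Z_k$. For $1<i<m$, Lemma 3 and (8) give

$$\frac{\ell(I_i')^3}{N_{k,i}^2}\le\frac{1+o(1)}{N^2}\int_{(i-1)/J}^{i/J}w_k^{-2}.$$

Since $m/J\le\lambda$, we get $N^2Z_k\le(1+o(1))\Psi_{w_k}(\lambda)+o(1)$ for every $k$. This proves (b). ∎

### 3.4. Proof of the corollary

We need a standard majorization argument. Let $\psi$ be positive, nondecreasing and integrable on $(0,e)$, where $e\le1$. If $w$ is a probability density with $\Psi_w(\lambda)\le\int_0^\lambda\psi$ for all $\lambda\le e$, then

$$\int_0^e\psi^{-1/2}\le1. \tag{9}$$

To see this, we may assume that $\psi$ is bounded away from zero, by adding a constant that later tends to $0$. The nonincreasing function $\psi^{-3/2}$ is a positive mixture of indicators of initial intervals, so $\int_0^e\psi^{-3/2}w^{-2}\le\int_0^e\psi^{-1/2}$. Integrating the arithmetic–geometric mean inequality $3\psi^{-1/2}\le2w+\psi^{-3/2}w^{-2}$ gives (9).

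(i) Theorem 1(a) gives a density with $\Psi_w\le\Phi_\alpha$, hence $\int_0^1w^{-2}\le1$. The equality case of Jensen's inequality forces $w=1$ almost everywhere, so $\Phi_\alpha(\lambda)\ge\lambda$. Theorem 1(b) with $w=1$ attains this bound.

(ii) Take $\psi(s)=C\beta s^{\beta-1}$ and $e=1$. The stated condition is exactly (9), so it is necessary by Theorem 1(a). If it holds, apply Theorem 1(b) to any probability density $w\ge\psi^{-1/2}$.

(iii) Suppose that $\Phi_\alpha(\lambda)\le C\lambda^3$ on $[\lambda_0,1]$. With the densities of Theorem 1(a), the sets

$$E_k=\{\lambda\in[\lambda_0,1]:\Psi_{w_k}(\lambda)\le C\lambda^3\}$$

cover $[\lambda_0,1]$. They are closed because $\Psi_{w_k}$ is lower semicontinuous. One of them, say $E=E_k$, satisfies $\int_Ed\lambda/\lambda\ge\ln(1/\lambda_0)/K$.

On $[0,\max E]$, let $\Gamma$ equal $C\lambda^3$ on $E\cup\{0\}$ and be affine on the complementary intervals. Then $\Gamma$ is convex. The function $\Psi_{w_k}$ is convex because $w_k$ is nonincreasing, so $\Psi_{w_k}\le\Gamma$. The derivative $\Gamma'$ equals $C(\min E)^2$ on $(0,\min E)$ and $3C\lambda^2$ almost everywhere on $E$. Thus (9) gives

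$$1\ge\frac1{\sqrt C}+\frac1{\sqrt{3C}}\int_E\frac{d\lambda}\lambda ,$$

which is the lower bound in (2).

Conversely, let $C$ be the right side of (2), and put $e_k=\lambda_0^{k/K}$. Define

$$w_k(s)=\begin{cases}1/(\sqrt C\,e_k),&0\le s<e_k,\\ 1/(\sqrt{3C}\,s),&e_k\le s\le e_{k-1},\\ 0,&s>e_{k-1}.\end{cases}$$

These are probability densities, and $\Psi_{w_k}(\lambda)=C\lambda^3$ on $[e_k,e_{k-1}]$. Theorem 1(b) completes the proof. ∎

## 4. Comparison of algorithms

The algorithms of Section 3.3 need not keep the guarantee $A/N^2$ on all of $F$. We now compare three algorithms that do keep it, one of them at the price of an extra call. Their profiles are of order $1$, of order $\lambda$, and at most $\lambda^3$.

**Theorem 2.**

*(a) If $f\in F^2$ and $f'>b$ on $[0,1)$, then $N^2G_N(\mathrm{DYN},f)\to A$. Consequently $\Phi_{\rm DYN}\equiv1$.*

*(b) There is a left-to-right algorithm SAFE with gap at most $A/(N-1)^2$ for all $f\in F$ and $N\ge2$, and with $\lambda\le\Phi_{\rm SAFE}(\lambda)\le C\lambda$. The constant $C$ depends only on $a$ and $b$.*

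*(c) There is an algorithm FREE, with unrestricted order, that has gap at most $A/N^2$ for all $f\in F$ and all $N$, and satisfies $\Phi_{\rm FREE}(\lambda)\le\lambda^3$.*

*Proof of (a).* Here we use the coordinate $x$. Let $g(x)=1+b(x-1)-f(x)$ be the vertical distance to the final tangent. This function is convex, with $g>0$ and $g'<0$ on $[0,1)$. Put $D=-g/g'$. Then

$$D(0)=p,\qquad 0<D(x)\le1-x,\qquad (x+D)'=gg''/(g')^2 .$$

The triangle over $[x,1]$ has its apex at $x+D(x)$. By (1), the knots of DYN therefore satisfy $x_0=0$ and

$$h_i:=x_{i+1}-x_i=\frac{1-x_i+2(N-i-1)D(x_i)}{(N-i)^2}.$$

Fix $z\in(0,1)$ and put $\beta=\frac12\sqrt{g(z)/g(0)}$. Let $i^*$ be the first index with $x_i>z$ or $N-i<\beta N$. For $i<i^*$ we have $h_i=2D(x_i)/(N-i)+O(N^{-2})$. Since $(\ln g)'=-1/D$ is $C^1$ on $[0,(1+z)/2]$,

$$\ln g(x_{i+1})-\ln g(x_i)=-\frac2{N-i}+O(N^{-2}).$$

Summation gives

$$g(x_i)=g(0)(1-i/N)^2(1+O(1/N))\qquad(i\le i^*).$$

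If $N-i^*<\beta N$, this yields $g(x_{i^*})<g(z)$ for large $N$. So $x_{i^*}>z$ in either case. It also follows that, for $i<i^*$,

$$N^2h_i^2=\frac{4g(0)\,g(x_i)}{g'(x_i)^2}\,(1+O(1/N)).$$

By Lemma 1(ii), cell $i$ contributes $h_i^3g''(\xi_i)/8$ to the gap, for some $\xi_i$ in the cell. These terms form a Riemann sum, and

$$\liminf N^2G_N\ge\frac{g(0)}2\int_0^z\frac{gg''}{(g')^2}=\frac{1-b}2\,\big(z+D(z)-p\big).$$

As $z\to1$ the right side tends to $(1-b)(1-p)/2=A$. The reverse inequality is the guarantee of [4].

Finally, Lemma 2 applied to the whole interval supplies such functions $f$ with arbitrarily small $\Lambda(f)$. Hence $\Phi_{\rm DYN}\equiv1$. ∎

*Proof of (b).* We return to the coordinate $t$. The algorithm takes short steps where $r$ is large. The area saved there allows longer steps elsewhere, and these repay the extra knots.

**Constants.** Fix $\tau_0$ such that $\bar x=X(\tau_0)$ lies in $(p,1)$. For $f\in F^2$, concavity gives

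$$f'(\bar x)\le\frac{f(\bar x)}{\bar x}\le\frac{1+b(\bar x-1)}{\bar x}<a .$$

Hence $c(\tau_0)\ge(a-f'(\bar x))\min H_*/(8A)\ge c_0$ for some $c_0=c_0(a,b)>0$. Put $\tau_1=(1+\tau_0)/2$, and define $\gamma>2$ by $(1-\tau_1)\gamma^3=128$.

**The algorithm.** Each cell is labelled *short* or *long*. Suppose that $i$ cells have been completed and the last knot is $t$. Let $y$ be the sum of $c(I)$ over the short cells so far, and put

$$\theta=n(1-y/4),\qquad S=N-i-(1-t)\theta .$$

The quantity $S$ is a reserve of knots, initially equal to $1$. Let $\hat r=\ell(I)/|I|$ for the preceding cell $I$, with $\hat r=0$ at the start.

If $\hat r\ge\gamma$ and $S\ge1$, take a short step of length $\gamma/(2n\hat r)$. Otherwise take a long step of length $1/\theta$. When a step would reach or pass $1$, end the cell at $1$ and place any unused knots inside it from left to right.

**The guarantee.** Apart from the last step, a long step leaves $S$ unchanged, and a short cell $I$ ending at $t'$ changes $S$ by

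$$-1+|I|\theta+(1-t')\,n\,c(I)/4\ \ge\ -1. \tag{10}$$

So $S\ge0$ at every knot $t<1$. This forces $i\le n$, and the budget is respected.

Now let $y$ have its final value. Short cells have length at most $1/(2n)$, and long cells have length at most $1/(n(1-y/4))$. By (3),

$$\frac{n^2G_N}{A}\le\frac y4+\frac{1-y}{(1-y/4)^2}\le\frac y4+\frac{1-y}{1-y/2}\le\frac y4+1-\frac y2\le1 .$$

Corollary 1(i) then gives $\Phi_{\rm SAFE}(\lambda)\ge\lambda$.

**The profile.** Let $\lambda\le\lambda_1:=c_0/(16\gamma^2)$ and $f\in F(\lambda,M)$. All steps have length at most $4/(3n)$. By (5), for $n$ large in terms of $a$, $b$ and $M$, we have $|r-\hat r|\le1$ on every cell but the first. This has two consequences.

- On a short cell, $\hat r/2\le r\le2\hat r$, so $r|I|\le\gamma/n$. Unless the cell is the last one, also $\int_Ir\ge\gamma/(4n)$ and $c(I)\ge\gamma^3/(16n)$.
- On a long cell that is not the first and is begun with $S\ge1$, we have $r\le2\gamma$. So $r|I|\le3\gamma/n$ and $c(I)\le4\gamma^2\int_Ir$.

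By (10), a short cell ending before $\tau_1$ increases $S$ by at least

$$32nc(I)/\gamma^3-1\ge16nc(I)/\gamma^3 .$$

Hence $S\ge1$ up to the first knot beyond $\tau_0$, which precedes $\tau_1$ for large $n$. Up to this knot, the long cells carry $c$-mass at most $4\gamma^2\lambda+o(1)\le c_0/2$. The short cells therefore carry at least $c_0/2$, and at this knot

$$S\ge1+8nc_0/\gamma^3 .$$

The whole run has at most $4n\lambda/\gamma\le nc_0/(4\gamma^3)$ short cells other than the last, and each lowers $S$ by at most $1$. So every step begins with $S\ge1$.

Every cell but the first thus satisfies

$$\ell(I)^3=|I|^2\int_Ir^3\le\frac{9\gamma^2}{n^2}\int_Ir ,$$

and the first has $\ell^3=O(n^{-3})$. By (3), $\Phi_{\rm SAFE}(\lambda)\le9\gamma^2\lambda$. For $\lambda>\lambda_1$, the guarantee gives $\Phi_{\rm SAFE}(\lambda)\le1\le\lambda/\lambda_1$. ∎

*Proof of (c).* This is the familiar two-stage equalization of local errors, started on a grid that preserves the guarantee. Query the multiples of $\lceil\sqrt N\rceil/N$ in $(0,1)$, obtaining cells $I_1,\dots,I_J$ with $J\le\sqrt N+1$. Choose positive integers $N_j$ with sum $N$ that minimize

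$$Z=\sum_j\ell(I_j)^3/N_j^2 ,$$

and cut each $I_j$ into $N_j$ equal parts. By (3), the gap is at most $AZ$.

The admissible choice $N_j=N|I_j|$ shows that $Z\le1/N^2$. A choice with $N_j\ge(N-J)\ell(I_j)/\sum_i\ell(I_i)$ shows that

$$Z\le\Big(\sum_j\ell(I_j)\Big)^3\Big/(N-J)^2 .$$

The sum $\sum_j\ell(I_j)$ is a Riemann sum for $\int_0^1 r$. By (5) it converges to $\Lambda(f)$ uniformly on $F(\lambda,M)$. ∎

Part (a) is consistent with the experiments of [4], where DYN gained least over a passive rule on the smooth samples. Parts (b) and (c) separate two sources of loss. The step from $1$ to order $\lambda$ can be made within the left-to-right order, at the cost of one call. By Corollary 1(i), an algorithm that keeps the optimal worst case, even asymptotically, can go below $\lambda$ only by letting its order depend on the function.

Our lower bounds use only $C^\infty$ functions, so they also apply to larger classes. The gains are proved only for smooth functions. We have not determined the best constant in Theorem 2(b), nor the effect of randomization.
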